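# RoDA: High-Dimensional Imbalanced Discriminant Analysis Is Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression on class labels is a standard route to classification when features are many and one class is rare. Binary labels obey no Gaussian linear model, so each estimator has needed its own analysis. We prove one comparison theorem that replaces these analyses. Suppose that each class has bounded Rényi divergence from a Gaussian law and meets a mild regularity condition. Then every event determined by the class means and the pooled scatter matrix has, up to a fixed power and a vanishing remainder, the probability it has under Fisher's Gaussian model. The constants do not involve the dimension, sparsity, condition number or imbalance ratio, and no index structure is assumed.

As a consequence, a random rotation, which we call Rotation-based Discriminant Analysis (RoDA), turns $n$ labeled observations into a sample that is mutually contiguous with $n-1$ observations from a Gaussian linear regression along the Fisher direction. Every high-probability guarantee for that regression carries over, including sharp constants and polynomial running time. A converse reduction shows that the two problems are equally hard.

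## 1 Introduction

A study of a rare disease may record thousands of features on a few dozen cases and a few hundred controls. Sparse linear regression is very well understood at such dimensions, so it is tempting to treat the class label as a response. The idea goes back to Fisher (1936), and Mai et al. (2012) built sparse discriminant analysis on it.

Tang, Gu and Wang (2025) carried the idea to imbalanced data. Their method, QuanDA, adds uniform noise to the labels and fits a penalized quantile regression. Their theory assumes that the jittered label has linear conditional quantiles. Since the jittered label lies in $[0,2]$, this forces zero slopes whenever the features have full support, as Gaussian features do. The question behind their method therefore remains: can labeled data be randomized so that regression theory applies?

Earlier answers are of three kinds. The first assumes Gaussian classes and analyzes a chosen classifier (Cai and Zhang, 2019; Mojiri et al., 2021; Akhtiamov et al., 2023; Lyu et al., 2025). The second assumes Gaussian features and a label that depends on a single index. Least squares then finds the index (Brillinger, 1983), and lasso-type estimators behave as in a linear model (Thrampoulidis et al., 2015; Plan and Vershynin, 2016). The third consists of universality theorems (Montanari and Saeed, 2022; Han and Shen, 2023). These allow much more general features than we do, but they concern particular functionals of risk minimizers, with dimension proportional to sample size. None of the three applies to an arbitrary algorithm in arbitrary dimension.

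In this paper we compare the laws of the data themselves. The result has three notable properties. First, it covers every function of the class means and pooled scatter matrix, and after a rotation it covers every regression procedure. Second, the label may depend nonlinearly on all the features. For Gaussian features and a fixed class ratio, any measurable labeling rule is allowed after a small jitter. Third, nothing is undersampled, and imbalance enters the comparison model only through its signal-to-noise ratio.

Section 2 describes the method, Section 3 states the theory, and Section 4 gives examples. The proofs are in the supplement.

## 2 Methodology

### 2.1 Background and motivation

We observe independent vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ with labels $y_i\in\{0,1\}$, collected in $\mathbf X$ and $\mathbf y$. Class $y$ has $n_y$ members with law $P_y$, mean $\mu_y$ and covariance $\Sigma_y$. We name the classes so that $4\le n_1\le n_0$, and put
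$$\pi_y=\frac{n_y}{n},\qquad \delta=\mu_1-\mu_0,\qquad \Sigma=\pi_0\Sigma_0+\pi_1\Sigma_1,\qquad \Delta^2=\delta^\top\Sigma^{-1}\delta .$$
The Fisher direction is $\Sigma^{-1}\delta$. We write $\mathbb P$ for the law of the data, and $\mathbb Q$ for its law when each $P_y$ is replaced by $N(\mu_y,\Sigma)$.

#### 2.1.1 Review of least squares on labels

Let
$$\mathbf T=(\bar{\mathbf x}_0,\bar{\mathbf x}_1,\mathbf S),\qquad \mathbf S=\sum_{i=1}^n(\mathbf x_i-\bar{\mathbf x}_{y_i})(\mathbf x_i-\bar{\mathbf x}_{y_i})^\top .$$
Put $N=n-1$ and $w=n_0n_1/(nN)$. Fix an $N\times n$ matrix $B$ whose rows are orthonormal and orthogonal to $(1,\dots,1)$. With $\hat\delta=\bar{\mathbf x}_1-\bar{\mathbf x}_0$,
$$(B\mathbf X)^\top B\mathbf X=\mathbf S+Nw\hat\delta\hat\delta^\top,\qquad (B\mathbf X)^\top B\mathbf y=Nw\hat\delta,\qquad |B\mathbf y|^2=Nw. \tag{1}$$
Thus least squares on the labels, with an intercept and any fixed penalty, is a function of $\mathbf T$.

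#### 2.1.2 From rotation to regression

Our comparison model consists of $N$ independent pairs
$$\tilde{\mathbf x}_i\sim N(0,\Sigma+w\delta\delta^\top),\qquad \tilde z_i=\tilde{\mathbf x}_i^\top\beta^*+\sigma\varepsilon_i, \tag{2}$$
with independent standard normal errors and
$$\sigma^2=\frac1{1+w\Delta^2},\qquad \beta^*=\sigma^2\sqrt w\,\Sigma^{-1}\delta .$$
Its signal-to-noise ratio is $w\Delta^2\approx\pi_0\pi_1\Delta^2$. Conditioning on the response shows that (2) is the case $\theta=1$ of
$$\tilde{\mathbf z}\sim N(0,I_N),\qquad \tilde{\mathbf X}=\theta\sqrt w\,\tilde{\mathbf z}\delta^\top+\mathbf G\Sigma^{1/2}, \tag{3}$$
where $\mathbf G$ is an independent standard Gaussian matrix.

Under $\mathbb Q$ we have $B\mathbf X=B\mathbf y\,\delta^\top+\mathbf G\Sigma^{1/2}$, which has the same form. A random rotation spreads the labels over all rows and preserves the law of $\mathbf G$. For Gaussian classes this invariance is classical. For other classes, rotating $n$ vectors preserves their span, and when $p\gg n$ no ordinary central limit theorem applies.

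### 2.2 Rotation-based discriminant analysis

**Algorithm 1 (RoDA).** *Input:* $\mathbf X$, $\mathbf y$ and any regression procedure.

1. Draw a uniformly random $N\times N$ orthogonal matrix $O$ and an independent $\rho\sim\chi_N$.
2. Set $\tilde{\mathbf X}=OB\mathbf X$ and $\tilde{\mathbf z}=\rho\,OB\mathbf y/|B\mathbf y|$.
3. Apply the procedure to $(\tilde{\mathbf X},\tilde{\mathbf z})$, obtain $\hat\beta$, and score a new point by $\mathbf x^\top\hat\beta$.

Under $\mathbb Q$, Step 2 has exactly the law (3) with $\theta=\sqrt N/|\tilde{\mathbf z}|$.

**Remark 1.** Steps 1 and 2 use no unknown parameter and cost $O(n^2(n+p))$ operations. For penalized least squares the rotation can be skipped, by (1).

**Remark 2.** Random rotations appear in finite de Finetti theorems (Diaconis et al., 1992), whose bounds grow with the number of non-Gaussian coordinates, and in reductions to sparse PCA (Brennan and Bresler, 2019). The total variation approximation of Gram matrices by Bubeck and Ganguly (2018) needs $n\gg p^3$. The closest result in spirit is that of Han and Niles-Weed (2024), who show that a random permutation brings independent observations within bounded divergence of an i.i.d. sample.

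## 3 Theoretical Studies

Fix $K\ge1$ and $r\in(0,1]$. Suppose that $P_y$ has a density $L_y$ with respect to $N(m_y,\Gamma)$, for some vectors $m_y$ and a positive definite matrix $\Gamma$. None of these needs to be known. Let $G$ and $G_t$ be jointly Gaussian, each with law $N(m_y,\Gamma)$, with cross-covariance $e^{-t}\Gamma$.

- **(C1)** For each class, $\mathbb E L_y(G)^{1+r}\le K$.
- **(C2)** Each class satisfies at least one of the following:
  - (a) $\mathbb E|L_y(G)-L_y(G_t)|\le Kt^r$ for $0<t\le1$;
  - (b) $1/K\le L_y\le K$.
- **(C3)** $w\Delta^2\le K$.

Condition (C1) bounds a Rényi divergence. It does not confine the departure from normality to any subspace. Condition (C2a) is a weak form of noise stability that allows discontinuous densities, and (C2b) requires no smoothness at all. Condition (C3) bounds the signal-to-noise ratio per observation and becomes weaker as the imbalance grows.

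In coordinates where $\Gamma=I$, Gaussian interpolation (Pisier, 1986) gives
$$\mathbb E|L(G)-L(G_t)|\le2\sqrt t\;\mathbb E|\nabla L(G)|. \tag{4}$$
So for positive, locally Lipschitz $L_y$, (C2a) holds whenever $\mathbb E_{P_y}|\nabla\log L_y|$ is bounded.

Write $\epsilon_n=\exp(-n_1^{1/20})$.

**Theorem 3.1.** *Under (C1)–(C2) there are $C,c>0$, depending only on $K$ and $r$, such that every measurable $\varphi=\varphi(\mathbf T)$ with values in $[0,1]$ satisfies*
$$\mathbb E_{\mathbb P}\varphi\le C(\mathbb E_{\mathbb Q}\varphi+\epsilon_n)^c,\qquad \mathbb E_{\mathbb Q}\varphi\le C(\mathbb E_{\mathbb P}\varphi+\epsilon_n)^c .$$

The function $\varphi$ may depend on the true distributions. It can therefore be the indicator that an estimator misses its target.

**Theorem 3.2.** *Let $\tilde{\mathbb P}$ be the law of $(\tilde{\mathbf X},\tilde{\mathbf z})$ in Algorithm 1, and let $\mathbb M$ be the law of model (2). Under (C1)–(C3) there are $C,c>0$, depending only on $K$ and $r$, such that every event $E$ satisfies*
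$$\tilde{\mathbb P}(E)\le C(\mathbb M(E)+\epsilon_n)^c,\qquad \mathbb M(E)\le C(\tilde{\mathbb P}(E)+\epsilon_n)^c .$$

If $n_1\to\infty$ with $K$ and $r$ fixed, the two laws are mutually contiguous. That is, a sequence of events has probability tending to zero under one law if and only if it does under the other. Both $p$ and $n_0/n_1$ may grow at any rate. Random class sizes are also allowed.

**Corollary 3.3.** *Let $(\mathbf x_i,y_i)$ be i.i.d. copies of $(X,Y)$ with $P(Y=1)=\pi$ and $n\pi(1-\pi)\to\infty$. Assume (C1), (C2) and $\delta^\top\Gamma^{-1}\delta\le K$, with $K$ and $r$ fixed. Then $(\tilde{\mathbf X},\tilde{\mathbf z})$ is mutually contiguous with $N$ independent centered Gaussian vectors having the covariance matrix of $(X,\,Y/\sqrt{\pi(1-\pi)})$.*

For the converse, return to fixed class sizes with $n_1\to\infty$. Let $\Theta_n$ be any set of pairs $(\delta,\Sigma)$ satisfying (C3). A *task* specifies the acceptable outputs for each pair, such as the correct support or a ball around $\beta^*$. A procedure *solves* the task if its output is acceptable with probability tending to one, uniformly over the distributions considered.

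**Corollary 3.4.** *For any task, the following are equivalent.*

1. *It can be solved in the regression model (2).*
2. *It can be solved from the centered data $(B\mathbf X,\mathbf y)$ for Gaussian classes with a common covariance.*
3. *It can be solved from the centered data for all classes satisfying (C1)–(C2) with fixed $K$ and $r$.*

*The same holds for polynomial-time procedures, in real arithmetic with Gaussian sampling.*

The proof of Theorem 3.1 moves each class to a Gaussian along the Ornstein–Uhlenbeck flow, as in Barron (1986). The score of the full sample along this path is typically of order $\sqrt n$ or larger. We subtract from it a term built from infinitesimal rotations of four observations, which has mean zero given $\mathbf T$. What remains is a degenerate U-statistic of order one in every dimension. Such rotations go back to Kac (1956). The cancellation is in the spirit of the propagation-of-chaos estimates of Jabin and Wang (2018) and Carrillo et al. (2024), which work in fixed dimension.

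Two natural strengthenings of Theorem 3.1 are false.

- *Total variation need not vanish.* Take $P_0=N(0,1)$, $P_1=N(0,2)$ and $n_1/n\to0$. The minority mean has asymptotically twice its variance under $\mathbb Q$.
- *Light tails cannot replace (C1).* Give both classes independent uniform coordinates of variance one. As $n,p\to\infty$, the statistic $(np)^{-1}\sum_j(\mathbf S_{jj}-n+2)^2$ tends to $4/5$ under $\mathbb P$ and to $2$ under $\mathbb Q$.

## 4 Examples and Applications

### 4.1 Class distributions

*Rare events with a nonlinear score.* Let $X\sim N(\mu,\Gamma)$ and $P(Y=1\mid X)=\{1+e^{-\alpha-F(X)}\}^{-1}$ with $\alpha\le0$. Here $F$ is any centered function that is $\Lambda$-Lipschitz in the Mahalanobis metric. Gaussian concentration gives $L_1\le C_\Lambda e^{F}$ and $L_0\le C_\Lambda$, and $|\nabla\log L_y|\le\Lambda$. Hence (C1) and (C2a) hold uniformly in $p$ and as $\alpha\to-\infty$.

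*Arbitrary labels.* Let $X$ be Gaussian and let $\eta(X)=P(Y=1\mid X)$ be merely measurable, with mean $\pi\le1/2$. With probability $\epsilon$, replace each label by an independent Bernoulli$(\pi)$ draw. This multiplies the population least-squares slope by $1-\epsilon$. It also gives (C2b) with $K=\max\{2,1/\epsilon,\sup\eta/\pi\}$, and hence (C1). The last entry never exceeds $1/\pi$. It stays bounded under growing imbalance if the relative risk does.

*A heterogeneous minority.* Let the majority be $N(\mu,\Gamma)$. Let the minority be any mixture of the laws $N(\mu+\Gamma^{1/2}v,\Gamma)$ over $|v|\le\Lambda$. The subtypes $v$ may span $\mathbb R^p$. Then $\mathbb EL_1(G)^2\le e^{\Lambda^2}$ and $|\nabla\log L_1|\le\Lambda$. A single subtype gives the binary simulation designs of Tang et al. (2025).

### 4.2 Regression methods

*Quantile regression.* In (2), the conditional $\tau$-quantile is $\sigma\Phi^{-1}(\tau)+\tilde{\mathbf x}^\top\beta^*$ for every $\tau$. After rotation, high-probability bounds for quantile regression may therefore be proved under an exactly linear quantile model.

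*Sharp constants.* Consider Gaussian regression with identity design covariance, $s$-sparse $\beta^*$, $s/p\to0$ and $s\log p/N\to0$. Su and Candès (2016, Theorem 1.2) study SLOPE with $1+\epsilon$ times the Benjamini–Hochberg weights for noise level $\sigma$, where $\epsilon\in(0,1)$ is fixed. They show that, with probability tending to one,
$$|\hat\beta-\beta^*|^2\le(1+3\epsilon)\,2\sigma^2s\log(p/s)/N,$$
and that the constant $2$ is minimax. By Corollary 3.3, RoDA with SLOPE obeys the same bound whenever $\operatorname{Cov}(X)=I$ and $\delta$ is $s$-sparse. Here $\beta^*=\sqrt{\pi(1-\pi)}\,\delta$ and $\sigma^2=1-|\beta^*|^2$.

*Failure and computation.* Limits in probability, phase transitions and proofs that a method fails all transfer as well. So do the guarantees of preconditioned algorithms for ill-conditioned Gaussian designs (Kelner et al., 2021). Conversely, any task that is computationally hard in (2), at bounded signal-to-noise ratio, is hard for Gaussian discriminant analysis at every imbalance ratio with $n_1\to\infty$.

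## 5 Conclusion and Limitations

For classes within bounded divergence of a Gaussian, estimating the Fisher direction is the same problem as Gaussian linear regression, both statistically and computationally.

The result has four limitations. Condition (C1) excludes features with many independent non-Gaussian coordinates, for which the conclusion can fail. Contiguity does not preserve the exact level of a test or confidence interval. The target is the Fisher direction, which need not give the Bayes rule. Finally, the constants are not optimized, and we report no experiments. We do not know whether (C2) can be removed.

## References

D. Akhtiamov, R. Ghane, and B. Hassibi. Regularized linear regression for binary classification. arXiv:2311.02270, 2023.

A. R. Barron. Entropy and the central limit theorem. *Ann. Probab.*, 14, 1986.

M. Brennan and G. Bresler. Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. *COLT*, 2019.

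D. R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1983.

S. Bubeck and S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *IMRN*, 2018.

T. T. Cai and L. Zhang. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *JRSS B*, 81, 2019.

J. A. Carrillo, X. Feng, S. Guo, P.-E. Jabin, and Z. Wang. Relative entropy method for particle approximation of the Landau equation for Maxwellian molecules. Preprint, 2024.

V. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

P. Diaconis, M. Eaton, and S. Lauritzen. Finite de Finetti theorems in linear models and multivariate analysis. *Scand. J. Statist.*, 19, 1992.

R. A. Fisher. The use of multiple measurements in taxonomic problems. *Ann. Eugenics*, 7, 1936.

Q. Han and Y. Shen. Universality of regularized regression estimators in high dimensions. *Ann. Statist.*, 51, 2023.

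Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

P.-E. Jabin and Z. Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. *Invent. Math.*, 214, 2018.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

M. Kac. Foundations of kinetic theory. *Third Berkeley Symposium*, 1956.

J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021.

J. Lyu, K. Zhou, and Y. Zhong. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323, 2025.

Q. Mai, H. Zou, and M. Yuan. A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika*, 99, 2012.

A. Mojiri, A. Khalili, and A. Zeinal Hamadani. New hard-thresholding rules based on data splitting in high-dimensional imbalanced classification. arXiv:2111.03306, 2021.

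A. Montanari and B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

Y. Plan and R. Vershynin. The generalized lasso with non-linear observations. *IEEE Trans. Inform. Theory*, 62, 2016.

W. Su and E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*, 44, 2016.

Q. Tang, Y. Gu, and B. Wang. QuanDA: quantile-based discriminant analysis for high-dimensional imbalanced classification. *NeurIPS*, 2025.

C. Thrampoulidis, E. Abbasi, and B. Hassibi. LASSO with non-linear measurements is equivalent to one with linear measurements. *NeurIPS*, 2015.

# SUPPLEMENTARY MATERIAL

## S1 Notation and Two General Lemmas

The constants $C,c>0$ depend only on $K$ and $r$ and may change between lines. We write $\|\cdot\|_k$ for the $L^k$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $k_*=3+n_1^{1/20}$.

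Let $\gamma=N(0,I_p)$ and $T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,g)$ with $g\sim\gamma$. The operator $T_\rho$ multiplies the Hermite component of degree $d$ by $\rho^d$. We use Gaussian hypercontractivity (Janson, 1997, Chapter 5) in two forms, for $k\ge2$:

- $\|T_\rho f\|_k\le\|f\|_2$ when $\rho^2(k-1)\le1$;
- $\|f\|_k\le k\|f\|_2$ for polynomials of degree at most two.

Call two laws *comparable* if the expectations $q,q'$ of every $\varphi$ under consideration satisfy $q+\epsilon_n\le C(q'+\epsilon_n)^c$ and $q'+\epsilon_n\le C(q+\epsilon_n)^c$. This relation is transitive, with a change of constants.

**Lemma S1.1.** *Let $0\le\varphi\le1$, and let $q(t)=\mathbb E_t\varphi$ along a path of laws indexed by $[0,t_1]$, with $t_1\le\infty$. Suppose that $q$ is continuous, and continuously differentiable in the interior with $|q'(t)|=|\mathbb E_t\varphi Z_t|$. Suppose that $\|Z_t\|_k\le k\lambda_t$ for $2\le k\le k_*$, where $\int\lambda_t\,dt\le C$. Then the endpoint laws are comparable.*

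*Proof.* Put $v=q+\epsilon_n$ and $k=3-\log v\in[2,k_*]$. Then $v^{-1/k}\le e$, and Hölder's inequality gives
$$|v'|\le v^{1-1/k}\|Z_t\|_k\le e\,v\,k\,\lambda_t .$$
Hence $|(\log k)'|\le e\lambda_t$, and so $k(0)\ge c\,k(t_1)$. It follows that $v(0)=e^{3-k(0)}\le e^3v(t_1)^c$. The endpoints can be exchanged. ∎

A *pair* is an ordered pair of distinct indices from the same class. Draw two disjoint pairs $a,b$ as follows. Choose their classes independently with probabilities $\pi_y$, and then choose uniformly among the disjoint pairs with those classes. Write $\operatorname{Av}$ for the average over this draw. Each index belongs to $a\cup b$ with probability $4/n$. Given $a$, the class of $b$ still has probabilities $\pi_y$.

**Lemma S1.2.** *Let $x_1,\dots,x_n$ be independent and divided into one or two classes, each of size at least $n_1\ge4$. Let $h_{ab}$ depend on the four variables in $a\cup b$, with $\|h_{ab}\|_k\le H_k$. Suppose that $Z=n\operatorname{Av}h_{ab}$ satisfies $\mathbb E[Z\mid x_i]=0$ for every $i$. Then, for $k\ge2$,*
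$$\|Z\|_k\le CkH_2+Ck^2n_1^{-1/4}H_{2k}.$$

*Proof.* The Hoeffding decomposition is $Z=\sum_{2\le|S|\le4}Z_S$. Its components satisfy $\|Z_S\|_k\le16c_SH_k$, where $c_S=n\Pr(S\subseteq a\cup b)$.

A given $(a,b)$ with classes $y,y'$ has probability at most $C/(n^2n_yn_{y'})$. Counting the choices that contain $S$ gives the following bounds.

- For $|S|=2$, we have $c_S\le C/n_y$ if $S$ lies in class $y$, and $c_S\le C/n$ otherwise.
- For $|S|=3$, we have $c_S\le C/(nn_y)$, where class $y$ contains at least two elements of $S$.
- For $|S|=4$, we have $c_S\le C/(nn_yn_{y'})$ if $S$ is a union of pairs from classes $y,y'$, and $c_S=0$ otherwise.

Therefore
$$\sum_{|S|=2}c_S^2\le C,\qquad \sum_i\Big(\sum_jc_{\{i,j\}}^2\Big)^2\le\frac C{n_1},\qquad \sum_{|S|\ge3}c_S^2\le\frac Cn. \tag{5}$$

Let $\tilde Z_S$ be $Z_S$ with its $j$th argument taken from the $j$th of several independent copies of the sample. The decoupling inequality (de la Peña and Giné, 1999, Theorem 3.1.1) states that $\|\sum_{|S|=d}Z_S\|_k\le C_d\|\sum_{|S|=d}\tilde Z_S\|_k$. Each $\tilde Z_S$ is centered in each argument. Symmetrization and Khintchine's inequality thus give
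$$\Big\|\sum_{|S|=d}Z_S\Big\|_k\le Ck^{d/2}\Big\|\Big(\sum_{|S|=d}\tilde Z_S^2\Big)^{1/2}\Big\|_k .$$
For $d=3,4$, Minkowski's inequality and (5) bound this by $Ck^2n^{-1/2}H_k$.

For $d=2$, let $V=\sum\tilde Z_S^2$, so that $\mathbb EV\le CH_2^2$. Reveal the variables one at a time. The martingale difference of $V$ belonging to a copy of $x_i$ has $L^k$ norm at most $CH_{2k}^2\sum_jc_{\{i,j\}}^2$. Burkholder's inequality and (5) give $\|V-\mathbb EV\|_k\le Ckn_1^{-1/2}H_{2k}^2$. The claim follows from $\|V^{1/2}\|_k\le\|V\|_k^{1/2}$. ∎

## S2 Proof of Theorem 3.1

The statistic $\mathbf T$ is unchanged by any orthogonal transformation of the rows of $\mathbf X$ that preserves both class sums. The problem is also invariant under a common linear change of coordinates and a separate translation of each class.

**Lemma S2.1.** *A class satisfying (C2b) can be replaced by one satisfying (C1) and (C2a), with the same mean and covariance, so that the laws of $\mathbf T$ are comparable. The new constants depend only on $K$.*

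*Proof.* Standardize the reference law to $\gamma$, and write $L=L_y$. Define
$$L'=T_{1-\zeta}L+\sum_{j=1}^3b_jT_{j/4}L,\qquad\text{where}\quad \sum_{j=1}^3b_j(j/4)^d=1-(1-\zeta)^d\ \text{ for } d=0,1,2 .$$
This Vandermonde system gives $b_j=O(\zeta)$. If $\zeta$ is a small absolute multiple of $K^{-2}$, then $1/(2K)\le L'\le2K$. Since $|\nabla T_\rho L|\le K/\sqrt{1-\rho^2}$, inequality (4) gives (C2a) for $L'$. The difference $f=L'-L$ has no Hermite components of degree at most two. So $L'$ is a density with the same first two moments as $L$.

Put $\mathcal K=3T_{1/2}+T_{-1/2}$. Its eigenvalues on degrees $d\ge3$ lie in $[0,1/4]$. Hence $u=\sum_{j\ge0}\mathcal K^jf$ has mean zero and solves $u-\mathcal Ku=f$.

Let $J$ be the least integer with $4^J\ge k$. The operator $\mathcal K^J$ is a sum of $4^J$ operators $T_{\pm2^{-J}}$, so hypercontractivity gives
$$\|u\|_{L^k(\gamma)}\le\sum_{j<J}4^j\|f\|_\infty+4^J\sum_{j\ge0}4^{-j}\|f\|_2\le Ck .$$

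Now move this class along $L^t=L+tf$, $0\le t\le1$. The score of one observation is $\ell=f/L^t$. For four members of the class, the map $x_i\mapsto x_i'=\frac12\sum_{j=1}^4x_j-x_i$ is orthogonal and preserves their sum. It therefore preserves both $\gamma^{\otimes4}$ and $\varphi(\mathbf T)$. It follows that
$$\psi=\frac{\sum_{i=1}^4\{u(x_i)-u(x_i')\}}{\prod_{i=1}^4L^t(x_i)}\qquad\text{satisfies}\qquad \mathbb E_t\varphi\psi=0 .$$
Under $\gamma^{\otimes4}$, the correlations of $x_1$ with $x_1',\dots,x_4'$ are $-\frac12,\frac12,\frac12,\frac12$. Thus
$$\mathbb E_t[\psi\mid x_1]=(u-\mathcal Ku)(x_1)/L^t(x_1)=\ell(x_1).$$

Let $h_{ab}=\psi_{ab}-\sum_{i\in a\cup b}\ell(x_i)$ and $Z_t=\frac{n_y}4\operatorname{Av}h_{ab}$, averaging within this class only. Then $\mathbb E_t[Z_t\mid x_i]=0$ and
$$q'(t)=\mathbb E_t\Big[\varphi\sum_i\ell(x_i)\Big]=-\mathbb E_t\varphi Z_t .$$
Since $L^t$ is bounded above and below, $H_k\le Ck$. Lemma S1.2 gives $\|Z_t\|_k\le Ck$ for $k\le k_*$, and Lemma S1.1 finishes the proof. ∎

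**Lemma S2.2.** *Suppose that both classes satisfy (C1) and (C2a). Then they also do so for the reference laws $N(\mu_y,\Sigma)$, with constants depending only on $K$ and $r$.*

*Proof.* Take $\Gamma=I$ and $m_y=0$. By (C1) and Jensen's inequality, $\mathrm{KL}(P_y\|\gamma)\le C$. Gaussian laws maximize entropy for given moments, so $\mathrm{KL}(N(\mu_y,\Sigma_y)\|\gamma)\le C$ as well. Hence
$$|\mu_y|\le C,\qquad \|\Sigma_y-I\|_F\le C,\qquad \Sigma_y\succeq cI .$$
The last two bounds pass to $\Sigma$.

Write $P\prec P'$ if $\mathbb E_P(dP/dP')^c\le C$. By Hölder's inequality this relation is transitive, and it implies
$$\mathbb E_Pf\le C(\mathbb E_{P'}f)^c\qquad\text{for }0\le f\le1. \tag{6}$$
Let $\gamma_\theta=N(\theta\mu_y,\Sigma)$ for $0\le\theta\le1$. The function $\log(d\gamma/d\gamma_\theta)$ is a quadratic polynomial with $L^2$ norm at most $C$ under both laws. By hypercontractivity, a small multiple of it has a bounded exponential moment. Thus $P_y\prec\gamma\prec\gamma_\theta\prec\gamma$, which proves (C1) for $\gamma_1$.

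The new density is $\tilde L=L_ye^{v}$ with $v=\log(d\gamma/d\gamma_1)$. Draw $\xi\sim P_y$, and obtain $\xi_t$ from $\xi$ by the Ornstein–Uhlenbeck transition that preserves $\gamma_1$. By exchangeability of the Gaussian pair, the left side of (C2a) for $\tilde L$ equals $2\mathbb E(1-\tilde L(\xi_t)/\tilde L(\xi))_+$. This is at most
$$2\mathbb E\big(1-L_y(\xi_t)/L_y(\xi)\big)_++2\mathbb E\min\{1,|v(\xi_t)-v(\xi)|\}.$$

If the transition were the one preserving $\gamma$, the first term would be at most $Kt^r$. Given $\xi$, a common affine map takes the two transition laws to $\gamma_\theta$ and $\gamma$, where $\theta=(1-e^{-t})/\sqrt{1-e^{-2t}}\le1$. So (6) bounds the first term by $Ct^c$.

If $\xi$ had law $\gamma_1$, the second term would be at most $C\sqrt t$, because $v$ is quadratic with bounded variance. Another use of (6) bounds it by $Ct^c$. ∎

**Lemma S2.3.** *Let $L$ satisfy (C1) and (C2a) with reference law $\gamma$. Put*
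$$L_t=T_{e^{-t}}L,\qquad s=\nabla L_t/L_t,\qquad M=\nabla^2L_t/L_t,\qquad \tau=(e^{2t}-1)^{-1/2}.$$
*Under $L_t\,d\gamma$, for $k\ge1$,*
$$\big\||s|^2\big\|_k+\big\|\,\|M\|_F\big\|_k\le Ck\tau^2\min(t,1)^{c/k}.$$

*Proof.* For fixed $x$, let $\nu_x$ be the law of $g$ with $\gamma$-density $L(e^{-t}x+\sqrt{1-e^{-2t}}g)/L_t(x)$. Let $\kappa(x)=\mathrm{KL}(\nu_x\|\gamma)$. Differentiating the Gaussian kernel gives $s=\tau\mathbb E_{\nu_x}g$ and $M=\tau^2\mathbb E_{\nu_x}(gg^\top-I)$.

We use the entropy inequality $\lambda\mathbb E_{\nu_x}f\le\kappa+\log\mathbb E_\gamma e^{\lambda f}$. For a unit linear form $f$, the last term is $\lambda^2/2$. For $f=\langle A,gg^\top-I\rangle$ with $A$ symmetric, $\|A\|_F=1$ and $\lambda\le1/4$, it is at most $2\lambda^2$. Optimizing in $\lambda$ yields
$$|s|^2\le2\tau^2\kappa,\qquad \|M\|_F\le C\tau^2(\sqrt\kappa+\kappa). \tag{7}$$

Let $\xi\sim L\,d\gamma$ and let $x$ be its position at time $t$. Reversibility gives $\kappa=\mathbb E[\log L(\xi)\mid x]-\log L_t(x)$. Since $\kappa\ge0$, $\mathbb EL(\xi)^r\le K$ and $\mathbb E[1/L_t(x)]=1$, we have $\|\kappa\|_k\le Ck$.

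For $u,v\ge0$ we have $|u\log u-v\log v|\le C|u-v|^{1/2}(1+u+v)^{(1+r)/2}$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\kappa=\int(L\log L-L_t\log L_t)\,d\gamma\le C\|L-L_t\|_{L^1(\gamma)}^{1/2}\le C\min(t,1)^c .$$
Finally, $\mathbb E\kappa^k\le(\mathbb E\kappa)^{1/2}(\mathbb E\kappa^{2k-1})^{1/2}$, so $\|\kappa\|_k\le Ck\min(t,1)^{c/k}$. Insert this in (7). ∎

**Proof of Theorem 3.1.** Apply Lemmas S2.1 and S2.2, center each class, and whiten by $\Sigma$. We may then assume that both classes have mean zero, that $\pi_0\Sigma_0+\pi_1\Sigma_1=I$, and that (C1) and (C2a) hold with reference law $\gamma$.

At time $t$, give $x_i$ the $\gamma$-density $T_{e^{-t}}L_{y_i}$, and let $F_t$ be the product of these densities. This path is continuous in total variation, from $\mathbb P$ at $t=0$ to $\mathbb Q$ at $t=\infty$. For $0<t<\infty$, each Lebesgue density is a Gaussian convolution of a law with all moments. It is therefore a Schwartz function, locally uniformly in $t$, which justifies the differentiations below.

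Let $s_i$ and $M_i$ be the quantities of Lemma S2.3 for the $i$th observation. The Ornstein–Uhlenbeck equation gives
$$q'(t)=\mathbb E_t\Big[\varphi\sum_i\ell_i\Big],\qquad \ell_i=\operatorname{tr}M_i-x_i^\top s_i .$$

*Step 1: subtracting rotations.* For a pair $a=(i,j)$, define
$$d_a=\frac{x_i-x_j}{\sqrt2},\qquad \nabla_a=\frac{\nabla_i-\nabla_j}{\sqrt2},\qquad s_a=\frac{s_i-s_j}{\sqrt2},\qquad M_a=\frac{M_i+M_j-s_is_j^\top-s_js_i^\top}2 .$$
Then $\nabla_aF_t=s_aF_t$ and $\nabla_a^2F_t=M_aF_t$.

For disjoint pairs, $R_{ab}=d_b^\top\nabla_a-d_a^\top\nabla_b$ generates the rotations of $(d_a,d_b)$. These preserve $\gamma^{\otimes n}$ and $\mathbf T$. Hence $\int\varphi\,(F_t\circ\text{rotation})\,d\gamma^{\otimes n}$ does not depend on the angle. Differentiating twice in the angle gives
$$\mathbb E_t[\varphi\,R_{ab}^2F_t/F_t]=0. \tag{8}$$
Since $R_{ab}d_a=d_b$ and $R_{ab}d_b=-d_a$,
$$\begin{aligned}\frac{R_{ab}^2F_t}{F_t}&=d_b^\top M_ad_b+d_a^\top M_bd_a-2(d_b^\top s_a)(d_a^\top s_b)-d_a^\top s_a-d_b^\top s_b\\&=\frac12\sum_{i\in a\cup b}\ell_i+\chi_a+\chi_b+\phi_{ab},\end{aligned}$$
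where
$$\chi_a=\tfrac12(x_i^\top s_j+x_j^\top s_i)-s_i^\top s_j,$$
$$\phi_{ab}=\langle M_a,d_bd_b^\top-I\rangle+\langle M_b,d_ad_a^\top-I\rangle-2(d_b^\top s_a)(d_a^\top s_b).$$
Average (8) over $(a,b)$ and multiply by $n/2$. This gives
$$q'(t)=-\mathbb E_t\varphi Z_t,\qquad Z_t=\frac n2\operatorname{Av}h_{ab},\qquad h_{ab}=\chi_a+\chi_b+\phi_{ab}.$$

*Step 2: degeneracy.* Let $D_y=e^{-2t}(\Sigma_y-I)$, so that $\pi_0D_0+\pi_1D_1=0$. For $i$ in class $y$, Gaussian integration by parts gives
$$\mathbb E_tx_i=\mathbb E_ts_i=0,\qquad \mathbb E_tM_i=\mathbb E_tx_is_i^\top=\mathbb E_tx_ix_i^\top-I=D_y .$$
Thus $\chi_a$ has mean zero given any one observation. If $b$ is in class $y$, then
$$\mathbb E_t[\phi_{ab}\mid x_i,\ i\in a]=\langle D_y,\;M_a+d_ad_a^\top-I-2s_ad_a^\top\rangle .$$
Given $a$, the class of $b$ has probabilities $\pi_y$, so this expression averages to zero over $b$. In particular $\mathbb E_tZ_t=0$.

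Only the terms with $i\in a\cup b$ contribute to $\mathbb E_t[Z_t\mid x_i]-\mathbb E_tZ_t$. They vanish on averaging over the pair that does not contain $i$. Hence $\mathbb E_t[Z_t\mid x_i]=0$.

*Step 3: moments.* The densities at time $t$ are bounded in $L^{1+c}(\gamma)$. By Hölder's inequality and hypercontractivity, every polynomial $f$ of degree at most two in two observations satisfies $\|f\|_k\le Ck\|f\|_{L^2(\gamma^{\otimes2})}$. Conditioning on the other observations gives
$$\|\langle M_a,d_bd_b^\top-I\rangle\|_k\le Ck\big\|\,\|M_a\|_F\big\|_k,\qquad \|d_b^\top s_a\|_k\le Ck\big\||s_a|\big\|_k,$$
and the analogous bound for $x_i^\top s_j$ with $i\ne j$.

The terms $\operatorname{tr}M_i$ and $x_i^\top s_i$, which can grow with $p$, do not occur in $h_{ab}$. Lemma S2.3 and the Cauchy–Schwarz inequality therefore allow us to take
$$H_k(t)=Ck^3(\tau+\tau^2)\min(t,1)^{c/k}.$$
Because $\tau^2\le1/(2t)$ and $\tau$ decays exponentially, $\int_0^\infty H_k(t)\,dt\le Ck^4$.

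By Lemma S1.2, $\|Z_t\|_k\le k\lambda_t$ for $2\le k\le k_*$, where
$$\lambda_t=CH_2(t)+Ck_*n_1^{-1/4}H_{2k_*}(t),\qquad \int_0^\infty\lambda_t\,dt\le C+Ck_*^5n_1^{-1/4}\le C .$$
Lemma S1.1 completes the proof. ∎

## S3 Proofs of the Remaining Results

**Proof of Theorem 3.2.** Two matrices with the same Gram matrix have the same law after a uniform rotation of their rows. By (1), the conditional probability of $E$ given the data is therefore a function of $\mathbf T$. Theorem 3.1 shows that $\tilde{\mathbb P}$ is comparable with the law of the output under $\mathbb Q$. That law is (3) with $\theta=\theta_0=\sqrt N/|\tilde{\mathbf z}|$.

Join it to $\mathbb M$ by taking $\theta_t=(1-t)\theta_0+t$ in (3). The score of this path is
$$(1-\theta_0)\sqrt w\;\tilde{\mathbf z}^\top\mathbf G\Sigma^{-1/2}\delta .$$
It has the law of $\sqrt w\,\Delta\,(|\tilde{\mathbf z}|-\sqrt N)\,g$, where $g$ is an independent standard normal variable. Both random factors have $L^k$ norm at most $C\sqrt k$, and $\sqrt w\Delta\le\sqrt K$ by (C3). Lemma S1.1 and transitivity finish the proof. ∎

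**Proof of Corollary 3.3.** Take $\Gamma=I$, and let $\Omega$ be the covariance matrix in the statement. Given the class sizes, Theorem 3.2 applies, since $\Sigma\succeq cI$ implies (C3). Let $\Omega'$ be the covariance of one pair in (2).

For any fixed $A$, suppose that $|n_1-n\pi|\le A\sqrt{n\pi(1-\pi)}$. Then both class sizes diverge, and $n_1/n-\pi$ and $\sqrt w-\sqrt{\pi(1-\pi)}$ are $O_A(n^{-1/2})$. The moment bounds in the proof of Lemma S2.2 use only (C1). They give $\|\Omega'-\Omega\|_F=O_A(n^{-1/2})$, and they bound the eigenvalues of both matrices above and below.

The two Gaussian samples thus have Kullback–Leibler divergence $O_A(1)$ in each direction, so they are mutually contiguous, uniformly over these class sizes. The remaining class sizes have probability at most $A^{-2}$. Let $A\to\infty$. ∎

**Proof of Corollary 3.4.** Statement 1 implies statement 3 by Algorithm 1 and Theorem 3.2. Statement 3 implies statement 2 because Gaussian classes satisfy (C1)–(C2) with $L_y=1$.

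Assume statement 2. Given $(\tilde{\mathbf X},\tilde{\mathbf z})$, let $U$ be the reflection that takes $\tilde{\mathbf z}/|\tilde{\mathbf z}|$ to $B\mathbf y/|B\mathbf y|$. Run the classification procedure on $(U\tilde{\mathbf X},\mathbf y)$. If the input has law (3) with $\theta=\theta_0$, then $U\tilde{\mathbf X}$ has exactly the law of $B\mathbf X$ under $\mathbb Q$. The failure probability then tends to zero uniformly. Theorem 3.2, applied to Gaussian classes, gives the same conclusion under (2).

Both reductions take polynomial time. ∎
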